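# Sparse Temporal Changes Identify Generic 3-Connected Graphs from Signals at Three Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-varying graph learning when almost every node is missing from every signal. For a static graph, three observed nodes cannot distinguish the network from a triangle through their effective resistances. We show that sparse temporal variation removes this obstruction. Suppose that a 3-connected graph has generic weights that change one at a time, and that every weight changes sufficiently often. Then the exact resistances among any three nodes determine the number of nodes, the topology and all weights at all times, as the unique minimizer of an $\ell_0$ fusion penalty. The locations and sizes of the changes are unknown. With $q$ observed nodes, up to $\binom q2-1$ weights may change at once, under stronger connectivity and schedule conditions and apart from an initial and a final period. This threshold is sharp. For networks whose links fail and are repaired, with an overlapping failure recorded for every pair of links, we give a polynomial-time algorithm that recovers the nominal graph from noisy samples at three nodes. Its sample complexity is polynomial for 3-connected bounded-degree expanders with independent weights of bounded density on $[1,2]$.

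## I. Introduction

Graph learning infers a network from signals that are smooth on it [1], [2]. In applications the network evolves and the measurements are incomplete. Peng and Shen [3] address both features by estimating a sequence of Laplacians together with the missing values, using a fusion penalty to express that the graph changes sparsely. Their analysis assumes that every node is sampled with positive probability. Their model raises a more basic question: can the similarity of successive graphs compensate for nodes that are *never* observed?

Topology inference with hidden nodes usually targets the edges among the observed nodes, and its guarantees need the hidden part to be small [4]–[6]. This remains so when several graphs are estimated jointly [7]. Recovering the hidden part itself is the discrete inverse conductivity problem, which is well understood for circular planar graphs [8], [9]. It faces a counting barrier. The response at $q$ nodes consists of $\binom q2$ numbers, so $m$ unknown weights require $q>\sqrt{2m}$. Even then, star–triangle transformations leave the response unchanged.

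We show that for a time-varying graph, the number of edges in this count can be replaced by the number of edges *that change in one step*. Table I compares the settings.

**Table I. Comparison with related settings**

| Setting | Measurements | Target |
|---|---|---|
| Incomplete signals [3] | All nodes, sampled at random | Laplacians on the sampled nodes |
| Hidden nodes [4]–[7] | Most nodes | Edges among observed nodes |
| Static inverse problem [8], [9] | $q$ nodes with $\binom q2\ge m$ | Planar network up to electrical equivalence |
| Internal functionals [11] | Power dissipated on labelled edges | Weights of a known graph, locally |
| This paper | Three nodes, over time | Hidden nodes, topology and weights |

The contributions are the following.

1. **Identifiability from three nodes.** A generically weighted 3-connected graph that undergoes enough single-edge changes is the unique sparsest explanation of its resistances at any three nodes (Theorem 1). Competing explanations may have any number of nodes and arbitrary weights. If the three nodes are arbitrary, 3-connectivity is necessary.
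2. **A sharp threshold.** On sufficiently connected graphs, and under the schedule conditions of Section IV, identification away from the ends of the record survives $\binom q2-1$ changes per step. It fails at $\binom q2$ (Theorem 1 and Proposition 1).
3. **An efficient algorithm.** In a failure-and-repair model, the nominal graph is recovered from finitely many noisy samples (Theorem 2). Polynomially many suffice on 3-connected bounded-degree expanders with random weights (Theorem 3).

The closest earlier idea is acousto-electric tomography [10], where perturbing a conductor at a *known* location reveals the power dissipated there. Corbett et al. [11] study such power data on a known graph. Likewise, line outages can be located from a few sensors when the grid is known [12]. Here neither the graph nor the location of any change is given.

We also use ideas from three other areas. Linial, Lovász and Wigderson [13] related connectivity to general position of harmonic embeddings. Gortler, Theran and Thurston [14] combined genericity with Whitney's theorem to recover a graph from unlabelled lengths. Squires et al. [15] used low-rank differences between environments to identify latent causal models, with at least as many observed as latent variables.

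***Synopsis:*** Section II gives the model, and Section III gives the estimator and the algorithm. Section IV states the guarantees, and Section V concludes. Proofs are in the Appendix.

***Notations:*** Graphs are finite, simple and undirected. We write $u\vee v=uv^T+vu^T$, and $u\times v=\det(u,v)$ for $u,v\in\mathbb R^2$. Numbers are *generic* if they are algebraically independent over $\mathbb Q$. This holds almost surely for any distribution with a joint density. The letter $C$ denotes absolute constants.

## II. Signal Models and Problem Formulation

### A. Graph Signal Model

Let $G=(V,E)$ be connected, with $N\ge4$ nodes and $m$ edges. Orient the edges, and let $B$ be the incidence matrix, with rows $b_e^T$. Weights $w$ define $W=\operatorname{Diag}(w)$ and $L(w)=B^TWB$.

At each time $k=0,\dots,K$ the weights are $w_k$. As in [3], we draw $n$ independent signals from $\mathcal N(0,L(w_k)^\dagger)$ and add white Gaussian noise of known variance $\sigma^2$. The mask retains only the nodes $O=\{1,\dots,q\}$.

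Put $d=q-1$ and $D=\binom q2$. Let $P$ have columns $\mathbf 1_i-\mathbf 1_q$ for $i<q$, where $\mathbf 1_i$ is the indicator of node $i$. For a noisy signal $y$, the observed differences $P^Ty$ have covariance $\Phi(w_k)+\sigma^2P^TP$, where

$$\Phi(w)=P^TL(w)^\dagger P. \tag{1}$$

Knowing $\Phi_k=\Phi(w_k)$ is equivalent to knowing the effective resistances within $O$. We use only these matrices, so common offsets in the signals are harmless.

Define $u_e=P^TL^\dagger b_e\in\mathbb R^d$ and $Y=BL^\dagger B^T$. In these formulas, $L^\dagger$ can be replaced by the inverse of the Laplacian grounded at node $q$. Hence $\Phi$, $u_e$ and $Y$ are rational functions over $\mathbb Q$, whose denominator is the spanning tree polynomial $\mathcal T(w)$. The kernel of $Y$ is the space $\ker B^T$ of circulations. Direct computation gives

$$B^TWY=B^T,\quad YWY=Y,\quad \sum_e w_eY_{fe}u_e=u_f,\quad \sum_e w_eu_eb_e^T=P^T, \tag{2}$$

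$$\partial_f\Phi=-u_fu_f^T,\qquad \partial_fu_g=-Y_{fg}u_f,\qquad \partial_fY_{eg}=-Y_{ef}Y_{fg}, \tag{3}$$

where $\partial_f=\partial/\partial w_f$. If $\delta$ is added to $w_f$ and the graph stays connected, the Sherman–Morrison formula gives the new values

$$\Phi'=\Phi-\gamma u_fu_f^T,\qquad u_g'=u_g-\gamma Y_{fg}u_f,\qquad \gamma=\frac{\delta}{1+\delta Y_{ff}}. \tag{4}$$

### B. Problem Formulation

Step $k$ changes the weights on the nonempty set $F_k=\{e:w_k(e)\ne w_{k-1}(e)\}$. The graph, its size, the weights and the sets $F_k$ are all unknown. We consider two kinds of dynamics.

**Sparse evolution.** All weights stay positive, and changes may have any size and need not be reversed. The *parameters* are the $m$ initial weights and the $c=\sum_k|F_k|$ new weights. The goal is to recover the sequence of graphs.

**Failure and repair.** There are nominal weights $w\in[1,2]^E$, and $w_0=w$. At each step, either one edge fails or one failed edge returns to its nominal weight. A failure multiplies the nominal weight by an unknown factor in $[0,1/2]$, which may differ each time, so edges may disappear. Every graph in the sequence is assumed connected. The goal is to recover $(G,w)$.

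## III. Learning Hidden Graphs via Temporal Changes

### A. Fusion Regularization

An *explanation* is a sequence of connected weighted graphs $w_0',\dots,w_K'$, on any common finite node set containing $O$, whose matrices (1) equal $\Phi_0,\dots,\Phi_K$. Let $m'$ count the node pairs that carry an edge at some time, and let $c'=\sum_k\|w_k'-w_{k-1}'\|_0$. We consider

$$\text{minimize}\quad 2m'+c'\quad\text{over all explanations.} \tag{5}$$

This is a counting analogue of the sparsity and fusion penalties of [3], with the node set also free.

### B. Reconstruction Algorithm

Consider failure and repair with $q=3$. The quantities $u_e$ and $Y$ now refer to the nominal weights. Define

$$\kappa(w)=\min_{e\ne f}|u_e\times u_f|,\qquad \bar u_e=\frac{u_e}{\|u_e\|},\qquad Z_{ef}=\frac{Y_{ef}}{\|u_e\|\|u_f\|}.$$

An *overlap* of $e$ and $f$ consists of four consecutive steps starting at the nominal graph: $e$ fails, $f$ fails, $e$ is repaired, and $f$ is repaired.

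By (4), the first increment of $\Phi$ is $\mu\bar u_e\bar u_e^T$ with $\mu>0$, and the last is a multiple of $\bar u_f\bar u_f^T$. These directions serve as labels for the edges. The range of the second increment is spanned by $\bar u_f+\mu Z_{ef}\bar u_e$. If $v$ is a unit vector in this range, then

$$Z_{ef}=-\frac{v\times\bar u_f}{\mu\,(v\times\bar u_e)}. \tag{6}$$

Now put $p_e=w_e\|u_e\|^2$ and $\tau_e=w_eY_{ee}$. The two middle identities of (2) become *linear* equations in these unknowns:

$$\sum_{e\ne f,g}p_eZ_{fe}Z_{eg}+(\tau_f+\tau_g)Z_{fg}=Z_{fg}\quad(f\ne g),\qquad
\sum_{e\ne f}p_eZ_{fe}\bar u_e+\tau_f\bar u_f=\bar u_f. \tag{7}$$

Their solution gives the projection $\Pi=W^{1/2}YW^{1/2}$, which encodes the graph.

**Algorithm 1.** The input consists of the samples and a number $0<\kappa\le\min\{1,\kappa(w)\}$.

1. Let $\hat\Phi_k$ be the sample second moment of $P^Ty$ minus $\sigma^2P^TP$. Declare time $k$ nominal if $\operatorname{tr}\hat\Phi_k\le\min_j\operatorname{tr}\hat\Phi_j+\kappa^2/8$.
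2. Whenever successive nominal times are four steps apart, compute dominant unit eigenvectors of the first, second and last increments. Group all first and last eigenvectors, placing two together when their cross product has modulus below $\kappa/4$. The groups are the edges. Choose a representative $\bar u_e$ of each, and apply (6) to the runs whose first and last labels differ.
3. Solve (7) by least squares. Set $\Pi_{ee}=\tau_e$ and $\Pi_{ef}=\sqrt{p_ep_f}Z_{ef}$. Round $1+\operatorname{tr}\Pi$ to obtain $N$.
4. Greedily choose a maximal edge set $S$ with $\lambda_{\min}(\Pi_{SS})>1/(4N^3)$. Compute $X=\Pi_{SS}^{-1}\Pi_{S,E\setminus S}$ and discard entries of modulus below $1/2$. Construct a graph with spanning tree $S$ in which the support of column $e$ is the tree path joining the ends of $e$.
5. Use the signs and moduli of the entries $X_{fe}=\pm\sqrt{w_e/w_f}$ to orient this graph and obtain weights $\tilde w=\lambda w$, normalized so that one equals $1$. Read $\lambda$ and the observed nodes from $\sum_e\sqrt{\tilde w_ep_e}\,\bar u_eb_e^T=\pm\sqrt\lambda P^T$.

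### C. Complexity Analysis

Steps 1 and 2 cost $O(K(n+m))$ arithmetic operations. System (7) has $O(m^2)$ equations in $2m$ unknowns. The construction in Step 4 is the graph realization problem: given the fundamental cycles of a graph as sets of edge labels, find a graph having them. It is solvable in almost linear time [16]. The total cost is $O(K(n+m)+m^4)$.

## IV. Theoretical Guarantees

### A. Identifiability Analysis

We first treat sparse evolution. A *sweep* is a run of consecutive steps during which every edge changes.

**Assumption 1.** The graph $G$ is 3-connected, $q\ge3$, and the parameters are generic.

**Assumption 2.** There are $k_1<k_2$ such that each of the three blocks of steps $(0,k_1]$, $(k_1,k_2]$ and $(k_2,K]$ contains $2m$ disjoint sweeps. For all $e\ne f$, some step of the middle block changes $f$ but not $e$.

**Assumption 3.** Each $F=F_k$ satisfies one of the following.

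- (a) $|F|\le2$.
- (b) $|F|<\binom q2$, and $F$ contains no cycle and no path joining two observed nodes. Moreover, $G$ has a complete minor rooted at $O\cup V(F)$. That is, these nodes lie one each in disjoint, connected, pairwise adjacent node sets.

**Theorem 1.** *Under Assumptions 1–3, the true sequence minimizes (5). Every minimizer has exactly $N$ nodes and, after one relabelling of its hidden nodes, has edge set $E$ and satisfies $w_k'=w_k$ for $k_1\le k\le k_2$. If each step changes one edge, this holds for all $0\le k\le K$.*

The proof is in Appendix B.

**Remark 1.** For single-edge changes, Assumption 3 and the last condition of Assumption 2 are automatic. Thus any three nodes suffice after $6m$ sweeps, whatever the order and sizes of the changes.

**Remark 2.** The rooted minor in (b) exists whenever $G$ is $5q^4$-connected. There are $r<q^2$ roots. Give each root $r-1$ neighbours outside the root set, all distinct, and delete the roots. The remaining graph is $10\binom r2$-connected. In a $10t$-connected graph, any $t$ disjoint node pairs can be joined by disjoint paths [17], and these paths supply the minor.

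The next result shows that the threshold and the 3-connectivity cannot be improved for the data (1).

**Proposition 1.** *Consider sparse evolution with generic parameters.*

1. *If $m>\binom q2$ and every step changes at least $\binom q2$ edges, the true sequence does not minimize (5). Moreover, a continuum of sequences with the same graph and the same sets $F_k$ explains the data. For $q=2$ this covers every schedule.*
2. *If $G$ is not 3-connected, there are three nodes for which the true sequence does not minimize (5), whatever the schedule.*

Once the graph is known, changes of topology can also be followed.

**Corollary 1.** *Suppose a known 3-connected graph with generic weights undergoes one edge insertion, deletion or reweighting on its node set. The increment of $\Phi$ at any three nodes determines the new weighted graph.*

Both statements are proved in Appendix C.

### B. Non-asymptotic Error Analysis

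We now treat failure and repair.

**Assumption 4.** The graph $G$ is 3-connected, $q=3$, and the record contains an overlap of every pair of edges, in at least one order.

**Theorem 2.** *Let Assumption 4 hold, let $0<\kappa\le\min\{1,\kappa(w)\}$, and let $\zeta,\eta\in(0,1)$. Suppose that*

$$n\ge(N/\kappa)^C(1+\sigma^2)^2\zeta^{-2}\log(2K/\eta).$$

*Then, with probability at least $1-\eta$, Algorithm 1 returns $G$ up to relabelling of the hidden nodes, and returns every nominal weight within $\zeta$.*

To bound $\kappa(w)$, let $\ell$ be the least integer such that every three-node set is joined to $O$ by three disjoint paths with at most $\ell$ nodes in total. Menger's theorem gives $\ell\le N$. For $0<\theta\le1$, call $G$ a *$\theta$-expander* if every node set $S$ has at least $\theta\min\{|S|,N-|S|\}$ neighbours outside $S$.

**Theorem 3.** *Let $G$ be 3-connected with maximum degree $\Delta$. Let the nominal weights be independent, with densities at most $\rho$ on $[1,2]$. With probability at least $1-\eta$,*

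$$\kappa(w)\ge\eta^2N^{-12}(18\rho^2\Delta)^{-2\ell}.$$

*If $G$ is a $\theta$-expander, then $\ell\le C\theta^{-1}\log N$. For fixed $\Delta,\theta,\rho,\sigma$, the sample size in Theorem 2 is then polynomial in $N$, $1/\zeta$, $1/\eta$ and $\log K$.*

The proofs are in Appendices D and E.

**Remark 3.** Random failures produce the overlaps in polynomially many steps. Suppose at most two edges are down at once, a fair coin decides between failure and repair when both are possible, and the affected edge is chosen uniformly. Excursions from the nominal graph are independent, and their lengths have geometric tails. Each equals a given overlap with probability at least $1/(8m^2)$. Hence $K=O(m^2\log(m/\eta))$ suffices with probability $1-\eta$.

## V. Conclusion

Sparse temporal variation carries information about nodes that are never measured. Under the stated genericity, connectivity and schedule conditions, the number of observed nodes needed depends on the number of simultaneous changes, and not on the size of the network.

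Theorem 1 uses exact covariances and does not provide an efficient solver for (5). The computational and finite-sample guarantees concern failure and repair, and their exponents are not optimized. Efficient recovery under general sparse evolution remains open.

## Appendix

### A. Two Lemmas on Electrical Networks

The definition of $u_e$ makes sense for any pair $e$ of nodes, whether or not it is an edge.

**Lemma 1.** *Let $G$ be 3-connected, let $q=3$, and let $e\ne f$ be node pairs. Then $u_e\times u_f=A/\mathcal T$, where the polynomial $A$ is affine in each weight. There is a forest $J$ with at most $2\ell$ nodes and three components, each containing one observed node, such that the coefficient of $\prod_{g\in J}w_g$ in $A$ is*

$$A_J=\pm\mathcal T_J\det\Phi_J. \tag{8}$$

*Here $\mathcal T_J$ and $\Phi_J$ belong to the contracted graph $G/J$. In particular, $u_e$ and $u_f$ are linearly independent at generic weights, and the same follows for every $q\ge3$.*

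*Proof.* We construct $J$ so that $e$ and $f$ join different pairs of its components. If $e$ and $f$ share a node, take three disjoint paths from $O$ to their three ends.

Otherwise write $e=ii'$ and $f=jj'$. Let $H$ be the union of path systems from $O$ to $\{i,i',j\}$ and to $\{i,j,j'\}$, each with at most $\ell$ nodes. Then $H$ contains two disjoint paths from $O$ to either pair.

Stop the paths of the first system when they first meet $\{i,i',j,j'\}$. After renaming, and possibly exchanging $e$ and $f$, we have paths $Q_i,Q_{i'},Q_j$ that end at $i,i',j$ and avoid $j'$. Let $o$ be the observed node of $Q_j$, and put $R=V(Q_i)\cup V(Q_{i'})\cup\{o\}$.

Since $R\supseteq O$, the graph $H$ has two disjoint $\{j,j'\}$–$R$ paths. The augmenting-path proof of Menger's theorem enlarges a non-maximum path system while retaining its end nodes. Applied to the single path $Q_j$, it gives two disjoint $\{j,j'\}$–$R$ paths, one ending at $o$. Together with $Q_i$ and $Q_{i'}$, they form $J$.

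With node $q$ deleted from all matrices,

$$A=\det\begin{pmatrix}L&(b_e\ \ b_f)\\P^T&0\end{pmatrix}.$$

Each weight enters through a rank-one term, so $A$ is affine in it. Give all edges of $J$ a common weight tending to infinity. Then $A/\mathcal T\to A_J/\mathcal T_J$, and $u_e,u_f$ tend to their values in $G/J$. There $e$ and $f$ are different pairs of observed nodes, so $(b_e\ b_f)=PM$ with $\det M=\pm1$. This proves (8).

For $q>3$, project onto the two coordinates belonging to the nodes $1,2,q$. ∎

The next lemma underlies both Theorem 1 and Theorem 2.

**Lemma 2.** *Let $G$ be 3-connected with positive weights. For $h,\beta\in\mathbb R^E$, define*

$$Q=Y\operatorname{Diag}(h)Y-\operatorname{Diag}(\beta)Y-Y\operatorname{Diag}(\beta),\qquad r_f=\sum_eh_eY_{fe}u_e-\beta_fu_f.$$

*Suppose that $|Q_{fg}|\le\varepsilon$ for all $f\ne g$ and $\|r_f\|\le\varepsilon$ for all $f$. Then $\|h\|_\infty+\|\beta\|_\infty\le M\varepsilon$, where $M$ is polynomial in $N$, $\max w_e$ and $\max w_e^{-1}$.*

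*Proof.* In this proof $O(\cdot)$ hides such polynomials.

For each edge $e$, 3-connectivity gives two cycles whose only common edge is $e$. Their signed indicator vectors $z,z'$ lie in $\ker Y$, so $z^TQz'=0$. Hence $|Q_{ee}|\le N^2\varepsilon$, and every entry of $Q$ is $O(\varepsilon)$.

For any signed cycle $z$, we have $Qz=-Y\operatorname{Diag}(\beta)z$. By (2),

$$B^T\operatorname{Diag}(\beta)z=-B^TWQz=O(\varepsilon).$$

At a node of the cycle, the left side equals, up to sign, the difference of $\beta$ on the two incident cycle edges. Any two edges lie on a common cycle. Therefore $\beta_e=\beta_0+O(\varepsilon)$ for a single scalar $\beta_0$.

Since $YWY=Y$, it follows that $Y\operatorname{Diag}(h-2\beta_0w)Y=O(\varepsilon)$. Multiplying by $B^TW$ on the left and $WB$ on the right gives $L(h-2\beta_0w)=O(\varepsilon)$. The off-diagonal entries show that $h=2\beta_0w+O(\varepsilon)$.

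The third identity of (2) now gives $r_f=\beta_0u_f+O(\varepsilon)$, so $\beta_0u_f=O(\varepsilon)$ for every $f$. The fourth gives $\beta_0P^T=O(\varepsilon)$. Thus $\beta_0=O(\varepsilon)$. ∎

### B. Proof of Theorem 1

#### B.1 A Single Step

For fixed $f\in F$, put $S_f(\gamma)=u_fu_f^T$. For $g\in F\setminus\{f\}$, let $S_g(\gamma)$ be the outer square of $u_g-\gamma Y_{fg}u_f$.

**Lemma 3.** *Let $G$ be 3-connected, $q\ge3$ and $w$ generic, and let $F$ satisfy Assumption 3.*

- *(R1) The matrices $u_gu_g^T$, $g\in F$, are linearly independent.*
- *(R2) Let $f\in F$. If $u_f\vee v$ and the matrices $S_g(\gamma)$, $g\in F$, are linearly dependent for infinitely many $\gamma$, then $v$ is a multiple of $u_f$.*
- *(R3) If $z\in\mathbb C^E$ agrees with $w$ outside $F$, $\mathcal T(z)\ne0$ and $\Phi(z)=\Phi(w)$, then $z=w$.*

*Proof.* In case (a), the vectors $u_g$ are independent by Lemma 1, which gives (R1). For (R2), restrict the dependency, as a quadratic form, to $u_f^\perp$. The coefficient of $S_g$ for $g\ne f$ must vanish. Then $u_f\vee v$ is a multiple of $u_fu_f^T$, as required.

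In case (b), let $U$ have columns $u_g$, $g\in F$. We claim that the entries of $U$ and of the upper triangle of $Y_{FF}$ are generic.

Extend the node sets of the rooted minor to a partition of $V$ into connected parts. Send the weights inside the parts to infinity, fix one positive weight between each pair of parts, and send the others to zero. The limit is an arbitrary positively weighted complete graph on the roots. The inverse grounded Laplacians of such graphs fill an open set of symmetric matrices.

The columns of $P$ and the vectors $b_g$, $g\in F$, are independent by (b). Their limiting Gram matrices under $L^\dagger$ therefore also fill an open set. A polynomial relation over $\mathbb Q$ at generic $w$ holds for all positive weights, and hence on this open set. This proves the claim.

Property (R1) is a maximal-rank condition on $U$. For (R2), consider the linear map sending $v$ to the coefficients, in $\gamma$, of the exterior product $(u_f\vee v)\wedge\bigwedge_gS_g(\gamma)$. Its kernel contains $u_f$, and (R2) says that it has the largest possible rank, $d-1$. It therefore suffices to exhibit one pair $(U,Y_{FF})$ with both properties.

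Let $a_0,\dots,a_{d-1}$ be the standard basis and take $u_f=a_0$. Choose the other vectors $u_g-\gamma Y_{fg}u_f$ from the list

$$a_i\ \ (1\le i<d),\qquad a_i+a_j\ \ (1\le i,\ i+2\le j<d),$$

$$a_0+a_i+a_{i+1}\quad\text{and}\quad\gamma a_0+a_i-a_{i+1}\qquad(1\le i\le d-2).$$

Including $a_0$, there are $D-1$ vectors. Both properties pass to sublists containing $a_0$, so we use the whole list.

The outer squares of $a_i$ and $a_i+a_j$, for $1\le i<j<d$ and including every $a_i$ with $i\ge1$, form a basis of the symmetric matrices on the coordinates $1,\dots,d-1$. Hence the coefficient vectors whose combinations of our squares vanish on that block form a space of dimension $d-1$. These combinations are spanned by $a_0a_0^T$ and

$$(1+\gamma^2)a_0a_0^T+a_0\vee\big((1+\gamma)a_i+(1-\gamma)a_{i+1}\big),\qquad1\le i\le d-2.$$

These $d-1$ matrices are independent, so all the squares are independent. Taking $\gamma=0$ gives (R1).

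If $a_0\vee v$ lies in the span of the squares and $\gamma\ne1$, then $\sum_{i\ge1}v_it^{i-1}=0$ for $t=(\gamma+1)/(\gamma-1)$. Infinitely many $\gamma$ force $v_i=0$ for all $i\ge1$. This gives (R2).

For (R3), suppose that $z-w$ has support $F_0$ of size $r\ge1$, with nonzero entries $\xi$. Let $U_0$ have columns $u_g$, $g\in F_0$. The Woodbury formula gives

$$U_0MU_0^T=0,\qquad M=(\operatorname{Diag}(\xi)^{-1}+Y_{F_0F_0})^{-1},$$

where the inverse exists because $\mathcal T(z)\ne0$. In both cases $U_0$ has rank $\min\{d,r\}$. Its row space is totally isotropic for the nondegenerate form $M$, so this rank is at most $r/2$. This is impossible in case (a).

In case (b), it forces rank $d$. The $D$ equations $U_0MU_0^T=0$ then have Jacobian of rank $D$ with respect to $U_0$. Hence $U_0$ has transcendence degree at most $dr-D$ over $\mathbb Q(Y_{F_0F_0},\xi)$. By the claim, its transcendence degree over $\mathbb Q(Y_{F_0F_0})$ is $dr$. Thus $dr\le dr-D+r$, contradicting $r<D$. ∎

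#### B.2 Local Identifiability

**Lemma 4.** *Let Assumptions 1 and 3 hold. On any time interval containing $2m$ disjoint sweeps, all weights are algebraic over the field generated by the matrices $\Phi_k$ of that interval.*

*Proof.* The parameters of the interval are generic. By the Jacobian criterion, it suffices to show that the Jacobian of its data with respect to these parameters is injective.

Let $\mathcal H_k$ be the kernel for the interval truncated at time $k$. It consists of the sequences $(h_j)_{j\le k}$ such that $h_j-h_{j-1}$ is supported on $F_j$ and

$$\sum_eh_j(e)\,u_e(w_j)u_e(w_j)^T=0. \tag{9}$$

By (R1), each of $h_{j-1}$ and $h_j$ determines the other. Thus $\dim\mathcal H_k$ is nonincreasing and initially at most $m$. It suffices to show that a positive dimension drops during any two further sweeps.

Suppose it does not. Then every element of $\mathcal H_k$ extends through both sweeps. Choose a nonzero element with entries in the field $\mathbb F$ generated by the weights up to time $k$. Write $w=w_k$ and $h=h_k\ne0$.

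Solving (9) successively by normal equations expresses the extension as a rational function, over $\mathbb F$, of the later parameters. By (R1) at $w$, this function is regular near the continuation in which no weight changes. The later parameters are algebraically independent over $\mathbb F$, so (9) holds identically in them. Hence $h$ extends along *every* continuation near the constant one. At a step where nothing changes, (R1) forces $h_j=h_{j-1}$.

*One change.* Change only an edge $f$, by a small $\delta$, at a step of the first sweep that contains $f$. Denote the resulting quantities by primes, and put $v_f=\sum_eh_eY_{fe}u_e$. Equations (4) and (9) give

$$\sum_eh_eu_e'u_e'^T=-\gamma\,u_f\vee v_f+\gamma^2\Big(\sum_eh_eY_{fe}^2\Big)u_fu_f^T.$$

Since $h$ extends, this matrix lies in the span of the $S_g(\gamma)$ of that step for all small $\gamma$. By (R2),

$$v_f=\beta_fu_f \tag{10}$$

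for some scalar $\beta_f$. This holds for every edge $f$. By (R1) at $w'$, the vector $h'-h$ is then supported on $f$ alone.

*Two changes.* Fix a small $\delta\ne0$ for which $w'$ is generic, and change an edge $g\ne f$ during the second sweep. The same argument at $(w',h')$ shows that $v_g'$ is parallel to $u_g'$.

Let a dot denote differentiation with $\dot w=h$ and $\dot\delta=h_f'-h_f$, so that $\dot w'=h'$. By (3) and (10), $\dot u_e=-\beta_eu_e$ for every $e$, and $\dot u_g'=-v_g'$. By (9), the matrix $\Phi-\Phi'=\gamma u_fu_f^T$ has derivative zero, so $\dot\gamma=2\beta_f\gamma$. Differentiating (4) gives

$$\dot u_g'=-\beta_gu_g-\gamma(\beta_fY_{fg}+\dot Y_{fg})u_f.$$

This vector is parallel to $u_g-\gamma Y_{fg}u_f$, and $u_f,u_g$ are independent. Therefore $\dot Y_{fg}=-(\beta_f+\beta_g)Y_{fg}$.

Since $\dot Y=-Y\operatorname{Diag}(h)Y$, this identity and (10) are the hypotheses of Lemma 2 with $\varepsilon=0$. Hence $h=0$, a contradiction. ∎

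#### B.3 Global Identifiability

We use a standard fact about transcendence bases.

(∗) If $\mathcal A$ and $\mathcal B$ are subsets of a generic set, a number algebraic over both $\mathbb Q(\mathcal A)$ and $\mathbb Q(\mathcal B)$ is algebraic over $\mathbb Q(\mathcal A\cap\mathcal B)$.

Call two tuples *equivalent* if each is algebraic over the field generated by the other. Primes now refer to an arbitrary explanation, with union graph $G'=(V',E')$.

*Step 1: counting.* By Lemma 4, the data have transcendence degree $m+c$. They are rational in the $m'+c'$ parameters of the explanation, so $m+c\le m'+c'$. Applying the same argument to each of the three blocks and adding gives $3m+c\le3m'+c'$. The average of these inequalities is

$$2m+c\le2m'+c'.$$

Thus the truth is a minimizer. For any minimizer both inequalities are tight, so $m'=m$ and $c'=c$. Its $m+c$ parameters must then be generic, and in particular nonzero. Fix such a minimizer.

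*Step 2: matching states.* Let $k_1\le k\le k_2$. Apply Lemma 4 to $[0,k]$ and to $[k,K]$. Then $w_k$ is algebraic over $\mathbb Q(w_0',\dots,w_k')$ and over $\mathbb Q(w_k',\dots,w_K')$. The parameters common to these two lists are the entries of $w_k'$. By (∗), $w_k$ is algebraic over $\mathbb Q(w_k')$. Both tuples have transcendence degree $m$, so they are equivalent.

For a step $k$ of the middle block, let $x$ and $x'$ list the unchanged weights of the truth and of the minimizer. Applying (∗) to times $k-1$ and $k$ shows that $x$ and $x'$ are equivalent.

*Step 3: the matching is constant in time.* The old values of the minimizer's changed weights are algebraically independent over $\mathbb Q(x,x')$, and so are the new values. Hence there is a field isomorphism that fixes $x,x'$ and sends $w_{k-1}'$ to $w_k'$. Extend it to an embedding $\iota$ of the algebraic extension $\mathbb Q(w_{k-1},w_{k-1}')$ into $\mathbb C$.

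The vector $\iota(w_{k-1})$ agrees with $w_k$ outside $F_k$ and has nonzero tree polynomial. Moreover,

$$\Phi(\iota(w_{k-1}))=\iota\big(\Phi'(w_{k-1}')\big)=\Phi'(w_k')=\Phi(w_k).$$

By (R3), $\iota(w_{k-1})=w_k$. Consequently, all the pairs $(w_k,w_k')$ with $k_1\le k\le k_2$ satisfy the same polynomial equations over $\mathbb Q$. Fix one such pair $(w,w')$.

*Step 4: matching edges.* Call $I\subseteq E$ matched if $w_I$ is equivalent to $w'_{I'}$ for some $I'\subseteq E'$. Necessarily $|I'|=|I|$. By Steps 2 and 3, $E\setminus F_k$ is matched for every middle step. By (∗), intersections of matched sets are matched.

Assumption 2 expresses every singleton as such an intersection. We obtain a bijection $E\to E'$, which we use to identify the two edge sets, such that $w_e'$ is equivalent to $w_e$ for each $e$.

*Step 5: the matching is linear.* The field generated by the parameters of both sequences is algebraic over the data, and either parameter set is a transcendence basis of it. Let $\mathcal D$ be the derivation with $\mathcal Dt=t$ for each true parameter $t$. Define $\mathcal D'$ likewise for the minimizer.

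The maps $\Phi$ and $\Phi'$ are homogeneous of degree $-1$, so $\mathcal D\Phi_k=-\Phi_k=\mathcal D'\Phi_k$. Derivations extend uniquely to algebraic extensions in characteristic zero, so $\mathcal D=\mathcal D'$.

Thus $\lambda_e=w_e'/w_e>0$ satisfies $\mathcal D\lambda_e=0$. It is algebraic over $\mathbb Q(w_e)$. If it were transcendental over $\mathbb Q$, then $w_e$ would be algebraic over $\mathbb Q(\lambda_e)$, which would give $\mathcal Dw_e=0$. So $\lambda_e$ is an algebraic number. With $\Lambda=\operatorname{Diag}(\lambda_e)$, genericity of $w$ yields the identity of rational functions

$$\Phi'(\Lambda z)=\Phi(z). \tag{11}$$

*Step 6: recovering the graph.* Differentiate (11) near $z=w$, using (3). After orienting $G'$ suitably, $\sqrt{\lambda_e}\,u_e'=u_e$. A second differentiation gives $Y=\Lambda^{1/2}Y'\Lambda^{1/2}$. Hence $\Lambda^{1/2}$ maps the circulations of $G$ onto those of $G'$.

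The nonzero circulations of minimal support are the multiples of signed cycles. So $G$ and $G'$ have the same cycles, and $\lambda_e$ is constant on each cycle. Any two edges share a cycle, so $\lambda_e=\lambda$ for all $e$.

Whitney's theorem [18] states that an edge bijection preserving cycles in both directions, from a 3-connected graph to a graph without isolated nodes, is induced by an isomorphism. We may therefore identify $G'$ with $G$. The signed cycles agree, so the orientations agree up to a global reversal.

The relation $\sqrt\lambda\,u_e'=u_e$ now reads $\pm\lambda^{-1/2}P'^TL^\dagger b_e=P^TL^\dagger b_e$ for all $e$. Thus $P'=\pm\sqrt\lambda P$. The entries of both matrices are $0$ or $\pm1$, so $\lambda=1$. In each matrix, the $d\ge2$ columns share their negative node and have distinct positive nodes, so the sign is positive.

The isomorphism therefore fixes $O$, and $w'=w$. By Step 3, $w_k'=w_k$ throughout $[k_1,k_2]$.

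*Step 7: single-edge changes.* Every step changes $\Phi$ and $c'=c=K$, so the minimizer also changes exactly one edge per step. By (4) and Lemma 1, the increment of $\Phi$ from a known generic state determines the edge and $\gamma$, and hence $\delta$. Induction forwards and backwards from the middle block gives $w_k'=w_k$ for all $k$. ∎

### C. Proofs of Proposition 1 and Corollary 1

Eliminating hidden nodes by a Schur complement yields the Laplacian of a connected graph and preserves the resistances among the remaining nodes [19].

For part 1, eliminating all hidden nodes gives an explanation of cost at most $2D+DK<2m+c$. Also, the data map sends $m+c$ parameters to $D(K+1)<m+c$ numbers. Its rank is locally constant at a generic point, so the fibre through that point has positive dimension.

For part 2, choose nodes $i,j$ whose removal disconnects $G$, and let $R$ be one resulting component. Observe $i$, $j$ and a third node outside $R$. Eliminating $R$ removes the edges meeting it and can only add weight to the pair $ij$. Weight is added only if $R$ is adjacent to both $i$ and $j$, in which case at least two edges are removed. Thus $m'<m$. A change in the new weight of $ij$ requires a change on $ij$ or on a removed edge, so $c'\le c$.

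For Corollary 1, formula (4) holds for every node pair. By Lemma 1, the range of the increment determines the pair. Its size determines $\gamma$, and hence $\delta$. ∎

### D. Proof of Theorem 2

By Bernstein's inequality for products of Gaussian variables, $n\ge C(1+\sigma^2)^2\varepsilon^{-2}\log(2K/\eta)$ ensures, with probability at least $1-\eta$,

$$\|\hat\Phi_k-\Phi_k\|\le\varepsilon(1+\operatorname{tr}\Phi_k)\quad\text{for all }k.$$

Call an error *small* if it is at most $(N/\kappa)^C\varepsilon$. We take $\varepsilon=\zeta(\kappa/N)^{C_0}$, with $C_0$ sufficiently large in terms of the absolute constants below.

A unit electrical flow carries at most one unit on each edge. Hence $\|u_f\|\le\sqrt2$ in every state in which $f$ has its nominal weight. At the nominal state, it follows that

$$\|u_e\|\ge\kappa/\sqrt2,\qquad|\bar u_e\times\bar u_f|\ge\kappa/2,\qquad|Z_{ef}|\le2/\kappa^2\qquad(e\ne f).$$

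When at most two edges have failed, the others connect the graph, so $\operatorname{tr}\Phi_k\le2N$.

*Step 1.* A failure has $-\gamma\ge1/2$ in (4), and lowering further weights only increases $\Phi$ in the semidefinite order. Every non-nominal state therefore has trace at least $\operatorname{tr}\Phi(w)+\kappa^2/4$. So the nominal times are found exactly.

*Step 2.* In a four-step excursion, the numbers of failed edges are $0,1,2,1,0$. The first and last increments have rank one, norm at least $\kappa^2/4$, and the nominal directions of the edges involved. Their estimated directions have small errors, so the grouping is correct. The two labels differ exactly when the excursion is an overlap. Orient each edge so that $\bar u_e$ is close to its chosen representative.

In an overlap, let $u_f'$ be the value of $u_f$ after $e$ fails. By (4), $u_f'\times u_e=u_f\times u_e$. Thus the second increment also has norm at least $\kappa^2/4$, and $|v\times\bar u_e|\ge\kappa/2$. The denominator in (6) has modulus at least $\kappa^3/8$, so every $Z_{ef}$ has small error.

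*Step 3.* For arbitrary $(p,\tau)$, put $h_e=p_e/\|u_e\|^2$ and $\beta_e=h_eY_{ee}-\tau_e$. The left sides of (7) are exactly

$$\frac{Q_{fg}}{\|u_f\|\|u_g\|}\qquad\text{and}\qquad\frac{r_f}{\|u_f\|}.$$

By Lemma 2, the least singular value of the system is at least $(\kappa/N)^C$. The exact system is consistent, and its solution is bounded. The least-squares solution therefore has small error. Since the true $p_e$ are at least $\kappa^2/2$, so does the estimate of $\Pi$. As $\operatorname{tr}\Pi=N-1$, rounding recovers $N$.

*Step 4.* If $S$ contains a cycle, then $\Pi_{SS}$ is singular. If $z$ is supported on a forest, then $|z_e|\le\|B^Tz\|_1$ for every $e$, so $\|z\|^2\le N^2\|B^Tz\|^2$. Since $\|L\|\le2N$ and $w_e\ge1$, every forest $S$ satisfies $\lambda_{\min}(\Pi_{SS})\ge1/(2N^3)$. The greedy procedure thus finds a spanning tree, and $X$ has small error.

The matrix $\Pi$ is the Gram matrix of the vectors $\sqrt{w_e}\,b_e$ under $L^\dagger$. Hence $X_{fe}=\pm\sqrt{w_e/w_f}$ when $f$ lies on the tree path of $e$, with the sign recording relative orientation, and $X_{fe}=0$ otherwise. Nonzero entries have modulus at least $1/\sqrt2$, so all supports and signs are recovered. The fundamental cycles determine all cycles. By Whitney's theorem, the constructed graph is $G$.

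*Step 5.* The bipartite support graph of $X$ is connected, because $G$ is 2-connected. Propagating along a spanning tree of this support graph determines the orientation up to reversal. It also determines $\tilde w=\lambda w$, with $\lambda\in[1/2,1]$. Errors in logarithms add along paths of length at most $m$, so they remain small.

Finally, $\sqrt{w_ep_e}\,\bar u_e=w_eu_e$. By (2), the computed matrix is $\pm\sqrt\lambda P^T$ up to a small error. Its two rows have a common support node, which is node $3$, and their other support nodes are $1$ and $2$. Its entries give $\lambda$. All weights therefore have small error, which is at most $\zeta$ by the choice of $\varepsilon$. ∎

### E. Proof of Theorem 3

*The bound on $\kappa(w)$.* Fix $e\ne f$, take $J$ from Lemma 1, and condition on the weights outside $J$.

If $t$ has density at most $\rho$ on $[1,2]$, then $\mathbb E|at+b|^{-1/2}\le3\rho|a|^{-1/2}$ for $a\ne0$. Integrating out the weights in $J$ one at a time gives

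$$\mathbb E|A|^{-1/2}\le(3\rho)^{|J|}|A_J|^{-1/2}.$$

The diagonal entries of the $2\times2$ matrix $\Phi_J^{-1}$ are effective conductances, each at most the total weight $2m\le N^2$. Hence $\det\Phi_J\ge N^{-4}$.

Contracting an edge multiplies the tree polynomial by the effective resistance between its ends. Contract $J$ outwards from the observed nodes. At each contraction, one end is an original node of weighted degree at most $2\Delta$, so this resistance is at least $1/(2\Delta)$. Therefore $\mathcal T\le(2\Delta)^{|J|}\mathcal T_J$.

Combining these bounds with (8) and $|J|\le2\ell$ gives

$$\mathbb E|u_e\times u_f|^{-1/2}\le N^2(18\rho^2\Delta)^\ell.$$

Markov's inequality and a union bound over at most $N^4$ pairs give $\mathbb P(\kappa(w)<t)\le N^6(18\rho^2\Delta)^\ell\sqrt t$. This proves the first assertion.

*The bound on $\ell$.* Fix a three-node set $R$. For $y\in\mathbb Z_{\ge0}^V$, give node $v$ length $1+y_v$. Let $\varphi(v)$ be its distance from $O$, counting both ends of a path, and put $\varphi_R=\min_{v\in R}\varphi(v)$.

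Apply duality and integrality for minimum-cost flow with unit node capacities. The least total number of nodes in three disjoint $O$–$R$ paths equals $3\varphi_R-\sum_vy_v$ for some such $y$. For $1\le r\le\varphi_R$, define

$$S_r=\{v:\varphi(v)<r\},\qquad n_r=\#\{v:\varphi(v)=r\},\qquad \Gamma_r=\{v:\varphi(v)-y_v\le r\le\varphi(v)\}.$$

The set $\Gamma_r$ contains $O\setminus S_r$ and all outside neighbours of $S_r$. Since $S_r\cap R=\emptyset$, it meets every $O$–$R$ path, so $|\Gamma_r|\ge3$. Also $\sum_r(|\Gamma_r|-n_r)\le\sum_vy_v$. The optimum is therefore at most

$$\sum_{r=1}^{\varphi_R}\big(3-|\Gamma_r|+n_r\big).$$

Each term is at most $3$. A term is positive only if

$$n_r\ge|\Gamma_r|-2\ge\frac{|\Gamma_r|}3\ge\max\Big\{1,\ \frac\theta3\min\{|S_r|,N-|S_r|\}\Big\}.$$

Since $|S_{r+1}|=|S_r|+n_r$, this happens at most $C\theta^{-1}\log N$ times. ∎
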